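# Optimal Risk Sharing with Infinitely Many Deductibles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ludkovski and Young showed that agents with distortion risk measures and linear transaction costs share risk through a ladder of deductibles. They conjectured that a ladder appears for all law-invariant convex risk measures. We show that this fails for finite ladders, even for analytic data and with arbitrary coinsurance allowed between the deductibles.

Our agents take an exponential average of Average Value-at-Risk over its levels. Suppose that the loss has a continuous positive density and satisfies an exponential integrability condition, and that the $n$ agents weight the levels by the same smooth positive density. If their normalized costs are equal, the optimum is a quota share. If these costs are unequal but close, every agent has infinitely many deductibles in every Pareto optimal allocation. Closeness is not needed when the loss is unbounded and the underlying distortion has infinite slope at zero. A slightly binding regulatory constraint also produces infinitely many deductibles, and we give a frictionless example with coherent risk measures. For two agents with equal effective risk aversion and close, unequal costs, the tranches shrink with Fuller's ratio $0.2421\ldots$

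*Keywords:* risk sharing, Pareto optimal allocations, law-invariant risk measures, transaction costs, Fuller's phenomenon.

## 1. Introduction

In a risk sharing problem, $n\ge2$ agents divide an aggregate loss $X$ into shares $Y_1,\dots,Y_n$. They look for a Pareto optimal division, one in which nobody's position can be improved except at the expense of somebody else. One then wants to know whether this division can be written in the terms used in practice, namely deductibles, limits and coinsurance rates.

The question goes back to Borch [6] and Arrow [1], who worked with expected utility. For law-invariant convex risk measures, Jouini, Schachermayer and Touzi [11] and Filipović and Svindland [8] proved that comonotone optima exist. Entropic risk measures lead to a quota share [2]. For distortion risk measures, Ludkovski and Young [15] proved that each layer of $X$ goes to the agent who values it most cheaply, also under linear transaction costs and regulatory constraints. They conjectured that optimal sharing under any law-invariant convex risk measures, constrained or not, incorporates such a ladder of deductibles.

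Later work supports this picture. Ghossoub and Zhu [10] obtained a layerwise rule for all law-invariant coherent risk measures, with distortions that solve a dual problem. Blier-Wong and Lauzier [5] gave conditions on constraints under which comonotonicity survives, and Bernard, Blier-Wong and Lauzier [3] compute constrained optima on a finite grid of layers. These results do not say whether the exact optimum has finitely many layers. One can build an infinite ladder by hand, from two distortions that cross infinitely often. It is natural to expect that regular data exclude it.

This article shows that regular data can force it. We replace the linear average of Average Value-at-Risk (AVaR) that represents a distortion risk measure by an exponential average. The resulting risk measure lies between the distortion risk measure and the exponential-distortion measure proposed in [15] as the next case to study. Under the density and integrability assumptions of Section 2, we prove the following.

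- If the agents weight the AVaR levels in the same way, every sufficiently small nonzero difference in normalized transaction costs gives every agent infinitely many deductibles. For different weights that are compatible in the sense of Definition 3, at least two agents have infinitely many (Theorem 1).
- With a common weight, an unbounded loss and a distortion of infinite slope at zero, *every* nonzero difference has this effect (Theorem 2).
- With a common weight and no transaction costs, so does an AVaR constraint whose welfare cost is positive and small (Theorem 3).
- For two agents, infinitely many deductibles can occur with no friction at all, and with coherent risk measures (Proposition 1).

Each statement applies to all the Pareto optimal allocations concerned, so the effect does not come from a poor choice among ties. If a ladder is understood to exclude coinsurance, the entropic quota share already contradicts the conjecture. Our results rule out even the weak version that allows finitely many deductibles and any sharing between them.

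The mechanism is the chattering discovered in optimal control by Fuller [9]. In our model coinsurance is a singular arc of order two. Such an arc generally cannot be joined to a bang arc in a piecewise smooth way [12], and the stability of chattering for a scalar control is due to Kupka [13] and Zelikin and Borisov [18]. We do not use those theorems. Our control lies in an $(n-1)$-dimensional simplex, the density of $X$ is only continuous, and we must prove that a junction actually occurs. The proofs rest on one monotone quantity and on comparison arguments.

Section 2 sets up the model, and Section 3 treats $n$ agents. Section 4 adds a regulator. Section 5 describes the ladder for two agents and gives examples. Section 6 concludes.

## 2. Model for Risk Sharing

### 2.1. Exponential Averages of AVaR

For $Y\in L^1$, let $S_Y(t)=\mathbb P(Y>t)$. The AVaR at tail probability $p\in(0,1]$ is
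$$A_p(Y)=\frac1p\int_0^pS_Y^{-1}(s)\,ds .$$
It is a law-invariant coherent risk measure, and $\mathbb E[Y;E]\le pA_p(Y)$ whenever $\mathbb P(E)=p$. The convex order $Y\le_{cx}Z$ means that $A_p(Y)\le A_p(Z)$ for all $p$, with equality at $p=1$.

**Definition 1.** A *weight* is a strictly positive $C^2$ probability density $m$ on $(0,1)$. For $\gamma>0$, put
$$H_{\gamma,m}(Y)=\frac1\gamma\ln\int_0^1e^{\gamma A_p(Y)}m(p)\,dp\in(-\infty,\infty].\tag{1}$$

This functional is law invariant, monotone and cash equivariant. It is convex by Hölder's inequality.

The weight $m$ determines the concave distortion $g(s)=\int_0^1\min(s/p,1)m(p)\,dp$, whose risk measure is $H_g(Y)=\int_0^1A_p(Y)m(p)\,dp$. The dual power distortions and the Wang transforms arise in this way. By Jensen's inequality,
$$H_g(Y)\le H_{\gamma,m}(Y)\le\gamma^{-1}\ln H_g(e^{\gamma Y}).$$
The right side is the exponential-distortion measure of [16]. For bounded $Y$, all three agree in the limit $\gamma\to0$. For such $Y$, the Gibbs variational principle also gives
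$$H_{\gamma,m}(Y)=\max_\nu\Big\{\int_0^1A_p(Y)\nu(p)\,dp-\frac1\gamma\int_0^1\nu\ln\frac\nu m\,dp\Big\}.\tag{2}$$
Here $\nu$ ranges over probability densities, and the maximizer is proportional to $e^{\gamma A_p(Y)}m(p)$. Thus (1) describes an agent who uses a distortion risk measure but does not fully trust its weights.

### 2.2. Economic Objective

Throughout, $X$ takes values in $(0,\operatorname{ess\,sup}X)$ and has a continuous positive density on this interval, which may be unbounded. We write
$$x(p)=S_X^{-1}(p),\qquad\sigma(p)=-x'(p)>0.$$
Small values of $p$ correspond to large losses.

We use the transaction costs of [15]. Agent $i$, on accepting $Y_i$, pays $(1+b_i)Y_i+a_i+c_i\mathbb EY_i$, where $b_i\ge0$. The numbers $1+b_i+c_i$ are nonzero and have a common sign.

The agent evaluates this payment by a risk measure (1) with weight $m_i$. We write its parameter as $\gamma_i/(1+b_i)$ and call $\gamma_i$ the *effective risk aversion*. Apart from the constant $a_i$, the agent then minimizes
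$$V_i(Y_i)=(1+b_i)H_i(Y_i)+c_i\mathbb EY_i,\qquad H_i=H_{\gamma_i,m_i}.$$
We always assume that
$$\int_0^1A_p(X)e^{\gamma_iA_p(X)}m_i(p)\,dp<\infty,\qquad i=1,\dots,n,\tag{3}$$
which is automatic for bounded $X$. An *allocation* is a vector $\mathbf Y$ of integrable random variables with sum $X$ and all $H_i(Y_i)$ finite.

Define the *normalized costs* $\kappa_i=(1+b_i)/|1+b_i+c_i|$. They are all equal exactly when the ratios $c_i/(1+b_i)$ are. As in [15], an allocation is Pareto optimal if and only if it minimizes $\sum_iV_i(Y_i)/|1+b_i+c_i|$, because any reduction of this sum can be spread over all agents by cash transfers. Up to a constant, the sum is the case $\lambda=0$ of
$$J(\mathbf Y)=\sum_{i=1}^n\kappa_i\big(H_i(Y_i)-\mathbb EY_i\big)+\lambda\big(A_\alpha(Y_1)-\mathbb EY_1\big).\tag{4}$$
The last term, with $\lambda\ge0$ and $\alpha\in(0,1)$, will represent the regulator in Section 4. Cash transfers do not change $J$.

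**Definition 2.** Suppose $Y_i=f_i(X)$ with $f_i$ continuous and non-decreasing. A *deductible* of agent $i$ is a point $d<\operatorname{ess\,sup}X$ that is the right endpoint of a maximal nondegenerate interval on which $f_i$ is constant.

A finite combination of stop-loss contracts and quota shares has finitely many deductibles. So does any contract made of finitely many pieces, each constant or strictly increasing.

## 3. Pareto Optimal Allocations

We first derive the optimality conditions. We then show that a region of coinsurance cannot end without infinitely many deductibles, and that such a region survives small perturbations.

Up to cash, a comonotone allocation has the form $Y_i=f_i(X)$, where the $f_i$ are non-decreasing, vanish at $0$ and sum to the identity. We describe it by the marginal shares $u_i(p)=f_i'(x(p))$. These range over the set $\mathcal U$ of measurable $u$ with $u_i\ge0$ and $\sum_iu_i=1$. We have
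$$A_p(Y_i)=\int_0^1\min(s/p,1)\,u_i(s)\sigma(s)\,ds\in[0,A_p(X)].\tag{5}$$
Let $\nu_i$ be the probability density proportional to $e^{\gamma_iA_p(Y_i)}m_i(p)$, and define
$$\begin{aligned}G_i(s)&=\int_0^1\min(s/p,1)\nu_i(p)\,dp,\\ Q_i(s)&=\kappa_i\big(G_i(s)-s\big)+\lambda\mathbf 1_{\{i=1\}}\big(\min(s/\alpha,1)-s\big).\end{aligned}\tag{6}$$
The number $Q_i(s)$ is agent $i$'s marginal cost for the layer at $x(s)$. Put $Q_{\min}=\min_iQ_i$.

The first lemma is the layerwise rule of [15], with distortions that depend on the solution, as in [10].

**Lemma 1.** *The functional $J$ has a minimizer, which is unique up to cash transfers. It is comonotone and is characterized by*
$$u_i=0\quad\text{a.e. on }\{Q_i>Q_{\min}\},\qquad i=1,\dots,n.\tag{7}$$

*Proof.* The comonotone improvement theorem [14] states that every integrable allocation $\mathbf Y$ admits a comonotone allocation $\mathbf Y'$ with $Y_i'\le_{cx}Y_i$ for all $i$. Hence the infimum may be taken over $\mathcal U$. This set is weak* compact and metrizable in $L^\infty$. By (3), (5) and dominated convergence, $J$ is weak* continuous on it, so a minimizer exists.

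If $u,v\in\mathcal U$ both minimize $J$, then Hölder's inequality is an equality at their midpoint. For each $i$, the two functions $p\mapsto A_p(Y_i)$ therefore differ by a constant. Since $(pA_p(Y_i))''=-\sigma u_i$, it follows that $u=v$ a.e.

Now let $\mathbf Y$ be any minimizer and $\mathbf Y'$ its comonotone improvement. Since $m_i>0$, we have $A_p(Y_i)=A_p(Y_i')$ for all $p$, so $Y_i$ and $Y_i'$ have the same law. The inequalities
$$\mathbb E[Y_i;X>x(p)]\le pA_p(Y_i)=\mathbb E[Y_i';X>x(p)]$$
sum to an equality, so each is an equality. Thus $\mathbb E[Y_i\mid X]=Y_i'$. The strict Jensen inequality for $\sqrt{1+y^2}$ gives $Y_i=Y_i'$ a.s.

Finally, (3) allows differentiation under the integral sign. The derivative of $J$ at $u$ in the direction $v-u$ is the right side of
$$J(v)-J(u)\ge\sum_i\int_0^1Q_i(v_i-u_i)\sigma\,dp,\tag{8}$$
and the inequality holds by convexity. This derivative is nonnegative for every $v\in\mathcal U$ exactly when (7) holds. ∎

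We turn these conditions into differential equations. Put
$$\bar\gamma=\Big(\sum_j\gamma_j^{-1}\Big)^{-1},\qquad\theta_i=\frac{\bar\gamma}{\gamma_i},\qquad\bar m=\prod_jm_j^{\theta_j},$$
$$\rho=\prod_j(\kappa_j\nu_j)^{\theta_j},\qquad z_i=\frac p{\gamma_i}\ln\frac{\kappa_i\nu_i}\rho,\qquad\zeta_i=\gamma_iz_i.$$
Then $\sum_iz_i=0$, and $\rho$ is a constant multiple of $e^{\bar\gamma A_p(X)}\bar m$. Consequently
$$\frac{z_i}p=A_p(Y_i)-\theta_iA_p(X)+\frac1{\gamma_i}\ln\frac{m_i}{\bar m}+\text{const}.\tag{9}$$
So $z_i'$ is locally Lipschitz, and for every $u\in\mathcal U$,
$$z_i''=\sigma(w_i-u_i),\qquad Q_i''=-\frac\rho p\,e^{\zeta_i/p},\tag{10}$$
where
$$w_i=\theta_i+\frac{\big(p\ln(m_i/\bar m)\big)''}{\gamma_i\sigma}.$$
If $\lambda>0$, the second equation in (10) holds away from $\alpha$. The *coinsurance rates* $w_i$ depend only on the data and sum to one. For a common weight, $w_i=\theta_i$. Note that $(Q_j-Q_i)''$ has the sign opposite to that of $\zeta_j-\zeta_i$.

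From now on $u$ is the minimizer. Call an open interval in $(0,1)$ *regular* if all $w_i$ are positive on it and, when $\lambda>0$, it does not contain $\alpha$. Call a nondegenerate interval *tied* if $Q_1=\dots=Q_n$ on it. On a tied interval the $\zeta_i$ coincide, so $z=0$ and $u=w$ a.e.

Our main tool is
$$W=\sum_i(Q_iz_i'-Q_i'z_i).$$
By (7), (10) and $\sum_iz_i=0$,
$$W'=\sigma\sum_iw_i(Q_i-Q_{\min})+\frac\rho p\sum_iz_i\big(e^{\gamma_iz_i/p}-1\big).\tag{11}$$
On a regular interval every term is nonnegative. Hence $W$ is non-decreasing there, and a subinterval is tied if and only if $W$ vanishes on it.

**Lemma 2.** *Suppose $Q_i=Q_{\min}$ throughout a regular interval. Then each $\zeta_j-\zeta_i$ is convex there, and $(\zeta_j-\zeta_i)''\ge\gamma_jw_j\sigma$ a.e. on the part where $Q_j>Q_i$.*

*Proof.* The derivative of a locally Lipschitz function vanishes a.e. on its zero set. Applying this twice gives $Q_j''=Q_i''$, and so $\zeta_j=\zeta_i$, a.e. on $\{Q_j=Q_i\}$. Applying it twice more gives $\zeta_j''=\zeta_i''$ a.e. on that set.

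Thus, for a.e. $p$, the numbers $\gamma_j(u_j-w_j)$ coincide for $j$ in $M=\{j:Q_j(p)=Q_i(p)\}$. Their common value is nonnegative, because
$$\sum_{j\in M}(u_j-w_j)=1-\sum_{j\in M}w_j\ge0.$$
Hence $\zeta_i''\le0$. For $j\notin M$ we have $\zeta_j''=\gamma_jw_j\sigma$. ∎

**Lemma 3.** *Let $\beta$ lie in a regular interval and be an endpoint of a maximal tied interval. Then at least two agents have deductibles accumulating at $x(\beta)$. If $m_1=\dots=m_n$, every agent does.*

*Proof.* Suppose $\beta$ is the right endpoint; the other case is symmetric. The functions $\zeta_j-\zeta_i$ and $Q_j-Q_i$ vanish at $\beta$, together with their first derivatives. Let $I_\delta=(\beta,\beta+\delta)$ with $\delta$ small.

We claim that no agent has $Q_i=Q_{\min}$ throughout $I_\delta$. Otherwise Lemma 2 gives $\zeta_j\ge\zeta_i$ there for every $j$. Then $Q_j-Q_i$ is concave, hence nonpositive. So $I_\delta$ is tied, contrary to maximality.

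By (7), every $I_\delta$ therefore contains, for each $i$, an open interval on which $u_i=0$ a.e. Call agent $i$ *persistent* if $\int_{I_\delta}u_i>0$ for every $\delta$. A persistent agent has deductibles accumulating at $x(\beta)$.

There is at least one persistent agent. If $i$ were the only one, we would have $u_i=1$ a.e. on some $I_\delta$. This gives $Q_i=Q_{\min}$ there and contradicts the claim.

Finally, let the weights coincide, so that $\gamma_jw_j=\bar\gamma$ for all $j$. Suppose $u_i=0$ a.e. on $I_\delta$, and take a persistent agent $j$. Then $(\zeta_i-\zeta_j)''=\sigma\gamma_ju_j$, so $\zeta_i>\zeta_j$ on $I_\delta$. Hence $Q_i<Q_j$ on $I_\delta$, and (7) contradicts the persistence of $j$. ∎

The next lemma shows that $W$ cannot remain small without vanishing. It combines the energy approach to compact support (see Bernis [4]) with Widman's hole-filling iteration [17].

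**Lemma 4.** *Let $I$ be a regular interval on which $p,\sigma,\rho$ and the $w_i$ are bounded below by positive constants, and $\sigma$ and $|z|$ are bounded above. There is $c>0$, depending only on these bounds, $n$ and the $\gamma_i$, such that for $s<t$ in $I$,*
$$W(s)>0\ \Rightarrow\ W(t)\ge c(t-s)^5,\qquad W(t)<0\ \Rightarrow\ W(s)\le-c(t-s)^5.$$

*Proof.* Let $q=\max_iQ_i-Q_{\min}$. By (10) and (11),
$$|z''|\le C,\qquad q+|z|^2\le CW'.$$
Consider $K=[t-\ell,t]\subset I$ with $W(t-\ell)\ge0$ and $W(t)\le\ell^5$. Then $\int_K|z|^2\le C\ell^5$. On $K$, the function $z$ differs from its tangent at $t$ by at most $C\ell^2$, and their derivatives differ by at most $C\ell$. Equivalence of norms on affine functions, after rescaling, gives $|z|\le C\ell^2$ and $|z'|\le C\ell$ on $K$.

Let $\chi$ be the tent function on $K$ with integral one, so that $\chi\le2/\ell$ and $|\chi'|\le4/\ell^2$. Since $\sum_iz_i=0$, we may replace $Q_i$ by $Q_i-Q_1$ in the definition of $W$. Integration by parts yields
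$$\begin{aligned}W(t-\ell)\le\int_KW\chi&=\sum_i\int_K(Q_i-Q_1)(2z_i'\chi+z_i\chi')\\&\le C\int_Kq\le C_1\big(W(t)-W(t-\ell)\big).\end{aligned}$$
Thus $W(t-\ell)\le\vartheta W(t)$, where $\vartheta=C_1/(1+C_1)<1$.

Put $c=(1-\vartheta^{1/5})^5$, and suppose that $W(s)>0$ but $W(t)<c(t-s)^5$. Define $t_0=t$ and $t_{k+1}=t_k-W(t_k)^{1/5}$. By induction, $t_k>s$ and $W(t_k)\le\vartheta^kW(t)$ for every $k$. This contradicts $W(t_k)\ge W(s)>0$. The second implication follows by reversing the direction of $p$. ∎

**Definition 3.** The weights are *compatible* if each $\ln(m_i/m_j)$ has a bounded derivative and all $w_i$ are positive on $(0,1)$.

Equal weights are compatible. If $X$ has a bounded density, so are all weights whose logarithmic ratios are sufficiently small in $C^2[0,1]$.

**Lemma 5.** *Let the weights be compatible and $\lambda=0$. There is $\beta\in[0,1]$ such that $W=0$ on $(0,\beta)$ and $W>0$ on $(\beta,1)$. Moreover, $\beta=1$ if and only if $\kappa_1=\dots=\kappa_n$.*

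*Proof.* From (6),
$$Q_i(p)-pQ_i'(p)=\kappa_i\int_0^p\nu_i,\qquad Q_i(0+)=Q_i(1)=0,\qquad Q_i'(1)=-\kappa_i.\tag{12}$$
With $\eta_i=z_i/p$, we have $W=\sum_i[(Q_i-pQ_i')\eta_i+Q_i\,p\eta_i']$. By (9) and $A_p(X)\ge\mathbb EX>0$, we also have $|\eta_i|+|p\eta_i'|\le CA_p(X)$. Hence
$$|W(p)|\le C\sum_iG_i(p)A_p(X)=C\sum_i\int_0^1\min(p/s,1)A_p(X)\,\nu_i(s)\,ds.$$
The factor $\min(p/s,1)A_p(X)$ is at most $A_s(X)$ and tends to zero with $p$. By (3) and dominated convergence, $W(0+)=0$. Since $W$ is non-decreasing, $\beta$ exists.

If $\beta=1$, the $Q_i$ coincide, and (12) shows that the $\kappa_i$ do. Conversely, let the $\kappa_i$ coincide and consider the candidate $u=w$. Then $z_i''=0$ and $z_i(0+)=0$, so $z_i/p$ is constant. The densities $\nu_i$ are therefore proportional, hence equal. So the $Q_i$ coincide, (7) holds, and $\beta=1$. ∎

**Lemma 6.** *Fix $X$, $\alpha$, the $\gamma_i$, and compatible weights $m_i^0$ satisfying (3). Consider a sequence of problems in which $\kappa_i\to1$, $\lambda\to0$, and $m_i\to m_i^0$ in $C^2_{\rm loc}(0,1)$ with $m_i\le Cm_i^0$. Let $[s,t]\subset(0,1)$, and assume $\alpha\notin[s,t]$ unless $\lambda=0$ throughout. Then $[s,t]$ is eventually tied.*

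*Proof.* By dominated convergence, the objectives converge uniformly on $\mathcal U$. By compactness and uniqueness, the minimizers converge weak* to the minimizer of the limit problem. For that problem $W\equiv0$, by Lemma 5.

The functions $f_i(x(p))=\int_p^1u_i\sigma$ and $A_p(Y_i)$ then converge locally uniformly, and the $\nu_i$ converge locally uniformly and in $L^1$. Thus $\rho,z_i,z_i',Q_i,Q_i'$ and $w_i$ converge uniformly on a neighborhood of $[s-\delta,t+\delta]$, for some $\delta>0$. There $W\to0$, and Lemma 4 eventually applies with a fixed $c$.

Once $|W|<c\delta^5$ on this neighborhood, Lemma 4 gives $W(t)\le0\le W(s)$. By monotonicity, $W=0$ on $[s,t]$. ∎

We can now describe the Pareto optimal allocations. They all have the same marginal shares, by Lemma 1.

**Theorem 1.** *Let the weights be compatible, and let $\beta$ be as in Lemma 5.*

(a) *If the $\kappa_i$ are equal, then $u=w$ and no agent has a deductible.*

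(b) *If the $\kappa_i$ are not all equal and $\beta>0$, then the loss above $d=x(\beta)>0$ is shared at the rates $w_i$. At least two agents have infinitely many deductibles, accumulating at $d$ from below. If the weights coincide, every agent does.*

(c) *With $X$, the $\gamma_i$ and the $m_i$ fixed, $\beta\to1$ as $\max_{i,j}\kappa_i/\kappa_j\to1$. Hence (b) applies whenever the $\kappa_i$ are not all equal and this maximum is sufficiently close to one.*

*Proof.* Part (a) is Lemma 5. In (b), that lemma gives $\beta<1$ and shows that $\beta$ is the right endpoint of a maximal tied interval. So Lemma 3 applies. For (c), divide $J$ by $\kappa_1$ and apply Lemma 6 to $[1/2,t]$, for each $t\in(1/2,1)$. ∎

For unbounded losses the smallness assumption can be removed.

**Theorem 2.** *Let $X$ be unbounded, and let the agents have a common weight $m$ with*
$$g'(0+)=\int_0^1\frac{m(p)}p\,dp=\infty.$$
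*If the $\kappa_i$ are equal, the Pareto optimal allocations are $Y_i=\theta_iX$, up to cash. Otherwise every agent has infinitely many deductibles in every Pareto optimal allocation.*

*Proof.* By Theorem 1, only the case $\beta=0$ remains. As in Lemma 3, it suffices to exclude two possibilities for an agent $i$ and an interval $(0,\delta)$.

*First, suppose $Q_i=Q_{\min}$ on $(0,\delta)$.* Fix $j$, and put $D=Q_j-Q_i\ge0$ and $\zeta=\zeta_j-\zeta_i$. Both tend to zero at $0$. By Lemma 2, $\zeta$ is convex, so $\zeta/p=\ln(\kappa_j\nu_j/\kappa_i\nu_i)$ is non-decreasing.

If $\zeta$ were negative somewhere, then for some $\varepsilon,\varepsilon'>0$ and all small $p$,
$$D''=\frac{\kappa_i\nu_i-\kappa_j\nu_j}p\ge\varepsilon\frac{\nu_i}p\ge\varepsilon'\frac mp.$$
This gives $D'(0+)=-\infty$, contradicting $D\ge0=D(0+)$. So $\zeta\ge0$, and $D$ is concave.

Therefore either $D\equiv0$ or $D>0$ on $(0,\delta)$. In the second case Lemma 2 gives $\zeta''\ge\bar\gamma\sigma$. Since $X$ is unbounded, $\sigma$ is not integrable at $0$. Then $\zeta'(0+)=-\infty$, contradicting $\zeta\ge0=\zeta(0+)$. Thus $D\equiv0$ for every $j$, which contradicts $\beta=0$.

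*Second, suppose $u_i=0$ a.e. on $(0,\delta)$.* Then $Y_i$ is bounded, so $G_i\le Cg$. Some $Y_j$ is unbounded, and for this agent $\nu_j/m\to\infty$ at $0$. Given $N$, choose $p_1$ such that $\nu_j\ge Nm$ on $(0,p_1)$. Then
$$G_j(s)\ge N\big(g(s)-s/p_1\big).$$
Since $g(s)/s\to\infty$, we obtain $G_j/g\to\infty$ at $0$. Hence $Q_j>Q_i$ near $0$. By (7), $Y_j$ is bounded, a contradiction. ∎

*Remark 1.* The $\gamma_i$ in Theorem 2 can be arbitrarily small. If instead all agents use $H_g$ itself, then by [15] it is optimal to give the entire risk to an agent with the smallest $\kappa_i$.

## 4. Constrained Risk Sharing

We now remove the transaction costs, so that $b_i=c_i=0$, and give the agents a common weight. A regulator requires
$$A_\alpha(Y_1)\le B,$$
as in the examples of [15]. Let $\Delta(\mathbf Y)$ be the excess of $\sum_iH_i(Y_i)$ over its unconstrained minimum. By Theorem 1(a), $\Delta(\mathbf Y)=0$ exactly when $\mathbf Y$ is the quota share $(\theta_iX)_i$, up to cash.

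**Theorem 3.** *In this setting there is $\delta>0$ with the following property. In every constrained Pareto optimal allocation with $0<\Delta(\mathbf Y)<\delta$, the deductibles of every agent accumulate at two points, one on each side of $x(\alpha)$. Such allocations exist for every $B$.*

*Proof.* For $0<\lambda<1$, let $\mathbf Y^\lambda$ minimize
$$(1-\lambda)H_1(Y_1)+\lambda A_\alpha(Y_1)+\sum_{i\ge2}H_i(Y_i).\tag{13}$$
Up to a constant, this is (4) with $\kappa_1=1-\lambda$ and $\kappa_i=1$ for $i\ge2$. By Lemma 6, there is $\lambda_1\in(0,1)$ such that for $0<\lambda\le\lambda_1$ each of $(0,\alpha)$ and $(\alpha,1)$ contains a tied interval. Extend these two intervals maximally within their respective sides.

Neither extension reaches $\alpha$. If one did, then $z(\alpha)=z'(\alpha)=0$, so both one-sided limits of $W$ at $\alpha$ would vanish. By monotonicity, $W$ would vanish between $\alpha$ and the other tied interval as well. Then $Q_1=Q_2$ near $\alpha$. This is impossible, because $Q_1$ has a kink at $\alpha$ and $Q_2$ does not. Lemma 3 now gives the two accumulation points for $\mathbf Y^\lambda$. In particular, $\delta:=\Delta(\mathbf Y^{\lambda_1})$ is positive.

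Let $\mathbf Y$ be any constrained Pareto optimum. Since agents $2,\dots,n$ can exchange cash, $\mathbf Y$ minimizes $\sum_{i\ge2}H_i(Y_i')$ subject to
$$H_1(Y_1')\le H_1(Y_1),\qquad A_\alpha(Y_1')\le B.$$
This convex problem satisfies Slater's condition, as one sees by paying cash to agent 1. So it has two nonnegative Lagrange multipliers. They sum to one, since otherwise cash transfers would make the Lagrangian unbounded below. Thus $\mathbf Y$ minimizes (13) for some $\lambda\in[0,1]$.

Up to a constant, (13) equals $\Delta+\lambda R$, where $R=A_\alpha(Y_1)-H_1(Y_1)$. If $\Delta(\mathbf Y)>0$, then $\lambda>0$. If $\lambda>\lambda_1$, adding the optimality inequalities for $\Delta/\lambda+R$ and $\Delta/\lambda_1+R$ gives $\Delta(\mathbf Y)\ge\delta$. So $0<\Delta(\mathbf Y)<\delta$ implies $0<\lambda\le\lambda_1$, and then $\mathbf Y=\mathbf Y^\lambda$ up to cash.

For existence, choose the cash in $\mathbf Y^\lambda$ so that $A_\alpha(Y_1^\lambda)=B$. Then $\mathbf Y^\lambda$ minimizes $(1-\lambda)H_1(Y_1)+\sum_{i\ge2}H_i(Y_i)$ under the constraint, so it is constrained Pareto optimal. For $0<\lambda\le\lambda_1$ it is not a quota share. Since $R$ is bounded on $\mathcal U$, we also have $\Delta(\mathbf Y^\lambda)=O(\lambda)$. ∎

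## 5. The Case of Two Agents

For $n=2$ and $\lambda=0$, write $D=Q_1-Q_2$ and $z=z_1=-z_2$. Then $W=Dz'-D'z$.

### 5.1. The Shape of the Ladder

Let $r=0.2421\ldots$ be the solution in $(0,1)$ of
$$r+\frac1r=\frac{3+\sqrt{33}}2.$$
The following lemma is a form of Fuller's classical solution [9, 18]. We include a proof of the version we need.

**Lemma 7.** *Up to a common sign, there is exactly one pair $F,Z$ on $[0,1]$, with Lipschitz derivatives, such that*
$$F''=-Z,\qquad Z''=\operatorname{sgn}F\quad\text{a.e.},\tag{14}$$
*$F,F',Z,Z'$ vanish at $0$, $F(1)=0$, and $FZ'-F'Z>0$ on $(0,1]$. The zeros of $F$ in $(0,1]$ are $1,r,r^2,\dots$, they are simple, and $|F'(1)|=0.02245\ldots$*

*Proof.* Let $v=(-1)^k$ on $(r^{k+1},r^k)$ for $k\in\mathbb Z$. Define $F_*,Z_*$ to vanish on $(-\infty,0]$ and to satisfy $Z_*''=v$ and $F_*''=-Z_*$ on $(0,\infty)$, with zero initial derivatives. Then
$$Z_*(rt)=-r^2Z_*(t),\qquad F_*(rt)=-r^4F_*(t).$$
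We have $\int_0^1t^{j-1}v\,dt=M_j/j$, where $M_j=(1-r^j)/(1+r^j)$. With $h=r+1/r$, Taylor's formula gives
$$\begin{aligned}Z_*(1)&=M_1-\tfrac12M_2=M_1\frac{h-2}{2h}>0,\\ F_*'(1)&=-\tfrac12\big(M_1-M_2+\tfrac13M_3\big)=-M_1\frac{(h-2)(h-3)}{6h(h-1)}=-0.02245\ldots,\\ F_*(1)&=-\tfrac1{24}(4M_1-6M_2+4M_3-M_4)=-M_1\frac{(h-2)^2(h^2-3h-6)}{24h(h-1)(h^2-2)}=0.\end{aligned}$$
On $[r,1]$ the convex function $Z_*$ passes from negative to positive values. So $F_*$ is first convex and then concave there. Since $F_*(r)=F_*(1)=0$ and $F_*'(r)>0$, it is positive on $(r,1)$. By scaling, $\operatorname{sgn}F_*=v$ a.e. on $(0,\infty)$, and (14) holds. Also $(F_*Z_*'-F_*'Z_*)'=|F_*|+Z_*^2$, so the pair has all the stated properties.

For uniqueness, take another such pair and extend it by zero to the left. The curve $(Z_*,Z_*')$ avoids the origin for $t>0$. Modulo the dilations $(y,y')\mapsto(\mu^2y,\mu y')$, $\mu>0$, the punctured plane is a circle, and the curve joins antipodal points of this circle as $t$ runs from $r$ to $1$. We can therefore choose $\mu$, $\tau$ and a sign such that
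$$\hat F(t)=\pm\mu^4F_*\Big(\frac{t-\tau}\mu\Big),\qquad\hat Z(t)=\pm\mu^2Z_*\Big(\frac{t-\tau}\mu\Big)$$
satisfy $\hat Z(1)=Z(1)$ and $\hat Z'(1)=Z'(1)$.

Both pairs solve (14) on $(-\infty,1]$, with $\operatorname{sgn}0=0$. Hence
$$\big[(F-\hat F)(Z-\hat Z)'-(F-\hat F)'(Z-\hat Z)\big]'\ge(Z-\hat Z)^2.$$
The bracket vanishes far to the left and at $1$. So $Z=\hat Z$, and then $F=\hat F$. Since $FZ'-F'Z$ is positive exactly for $t>0$, we have $\tau=0$. Finally, $F(1)=0$ makes $\mu$ an integer power of $r$, and so $F=\pm F_*$. ∎

**Theorem 4.** *Let $n=2$, let the weights be compatible, and suppose $\kappa_1<\kappa_2$ and $\beta>0$. There is a sequence $0=d_0<d_1<\cdots$ increasing to $d=x(\beta)$ such that agent 1 bears the whole tranche $(d_k,d_{k+1})$ for even $k$, and agent 2 bears it for odd $k$.*

*If also $m_1=m_2$ and $\gamma_1=\gamma_2=\gamma$, then the loss above $d$ is shared equally, and*
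$$\lim_{k\to\infty}\frac{d-d_{k+1}}{d-d_k}=r.$$

*Proof.* Since $W>0$ on $(\beta,1)$, all zeros of $D$ there are simple. By (12), $D(1)=0$ and $D'(1)=\kappa_2-\kappa_1>0$. The zeros in $(\beta,1]$ are therefore isolated, and by Theorem 1 there are infinitely many. They form a sequence $1=p_0>p_1>\cdots$ with limit $\beta$. Put $d_k=x(p_k)$. The first assertion follows from (7).

Under the additional assumptions, $w_1=w_2=1/2$. On $(\beta,1)$, equations (10) become
$$z''=\frac\sigma2\operatorname{sgn}D,\qquad D''=-\frac{2\rho}p\sinh\frac{\gamma z}p.$$
Put $\ell_k=p_k-\beta$, $\omega_1=\sigma(\beta)/2$ and $\omega_2=2\gamma\rho(\beta)/\beta^2$. For $t\in[0,1]$, define
$$Z_k(t)=\frac{z(\beta+\ell_kt)}{\omega_1\ell_k^2},\qquad F_k(t)=\frac{D(\beta+\ell_kt)}{\omega_1\omega_2\ell_k^4}.\tag{15}$$
These functions and their first derivatives vanish at $0$, and $F_k(1)=0$. Uniformly in $t$,
$$Z_k''=(1+o(1))\operatorname{sgn}F_k,\qquad F_k''=-(1+o(1))Z_k.$$
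Lemma 4, with $s\downarrow\beta$, gives $F_kZ_k'-F_k'Z_k\ge c't^5$ for large $k$, with $c'>0$ independent of $k$.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging in $C^1[0,1]$ to a pair $F,Z$. The lower bound passes to the limit, so the zeros of $F$ in $(0,1]$ are simple. Hence $\operatorname{sgn}F_k\to\operatorname{sgn}F$ a.e., and the limit solves (14). By Lemma 7, $F=\pm F_*$.

This function has simple zeros at $r$ and $1$ and none between them. So the largest zero of $F_k$ below $1$, which is $\ell_{k+1}/\ell_k$, tends to $r$. Finally, $d-d_k\sim\sigma(\beta)\ell_k$. ∎

The limiting ratio does not depend on the loss distribution, the common weight, the common risk aversion or the costs. It also determines how much a finite contract must lose. The following bound parallels the truncation estimates for Fuller's problem [7, 19].

**Corollary 1.** *Under all the assumptions of Theorem 4, let $L_k$ be the infimum of $J-\min J$ over comonotone allocations that are piecewise linear with at most $k$ pieces. Then $L_k>0$ for every $k\ge1$, and $L_k^{1/k}\to r^5$.*

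*Proof.* By (7) and (8), $J(v)-J(u)\ge\int|D|\,|v_1-u_1|\,\sigma\,dp$. Let $s_j$ be the midpoint of $(p_{j+1},p_j)$. If $v$ has at most $k$ pieces, it is constant on one of the intervals $(s_j,s_{j-1})$ with $1\le j\le k$. On that interval, $u_1$ equals $0$ on one side of $p_j$ and $1$ on the other. Thus
$$J(v)-J(u)\ge\min\Big\{\int_{s_j}^{p_j}|D|\sigma,\ \int_{p_j}^{s_{j-1}}|D|\sigma\Big\}\ge c\ell_j^5\ge c\ell_k^5.$$
The middle inequality holds with a fixed $c>0$ because $|F_j|\to|F_*|$ uniformly.

For the upper bound, replace $u_1$ on $(\beta,p_k)$ by the indicator of a subinterval that has the same values of $\int u_1\sigma\,dp$ and $\int pu_1\sigma\,dp$. To find one, slide an interval of the required $\sigma$-mass from one end to the other. The two extreme positions minimize and maximize the second integral.

The new contract has at most $k+4$ pieces. By (5), each $A_p(Y_i)$ is unchanged outside $(\beta,p_k)$ and changes by $O(\ell_k^2)$ inside. The first-order change in $J$ is $O(\ell_k^5)$, because $D=O(\ell_k^4)$ there. The remainder is at most a constant times the integral of the squared changes in $A_p(Y_i)$, which is again $O(\ell_k^5)$. So $L_{k+4}\le C\ell_k^5$. Since $\ell_k^{1/k}\to r$, the result follows. ∎

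### 5.2. Examples

*Example 1.* Let $X$ be exponential with mean one, so that $A_p(X)=1-\ln p$. Give both agents the risk measure
$$H(Y)=\frac1\gamma\ln\int_0^1e^{\gamma A_p(Y)}\,dp,\qquad0<\gamma<1.$$
Take $b_1=b_2=c_2=0$ and $c_1=\varepsilon\ge0$. For $\varepsilon=0$, each agent bears $X/2$. For every $\varepsilon>0$, each has infinitely many deductibles, by Theorem 2.

We can also find the height $d$ of the ladder as $\varepsilon\to0$. By Theorem 1(c), $\beta\to1$. By the proof of Lemma 6, $\rho$, which is a multiple of $p^{-\gamma/2}$, tends to $(1-\gamma/2)p^{-\gamma/2}$. The bounds required in Lemma 4 hold uniformly on $(1/2,1)$. So the compactness argument for (15) applies with $\ell=1-\beta$ in place of $\ell_k$, and it gives
$$\frac\varepsilon{1+\varepsilon}=D'(1)\sim\gamma(1-\gamma/2)\,|F_*'(1)|\,\ell^3.$$
Since $d=-\ln\beta\sim\ell$,
$$d\sim\Big(\frac{C_0\,\varepsilon}{\gamma(1-\gamma/2)}\Big)^{1/3},\qquad C_0=\frac1{|F_*'(1)|}=44.5\ldots$$
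A cost of size $\varepsilon$ thus replaces the quota share by an infinite ladder on a range of losses of order $\varepsilon^{1/3}$.

Our last result needs neither costs nor constraints, and it applies to the coherent setting of [10].

**Proposition 1.** *Let $X$ be uniform on $(0,1)$, with two agents and no transaction costs. Take $\gamma_1=\gamma_2=1$, $m_1=1$ and $m_2=(1+\varepsilon)p^\varepsilon$. For all sufficiently small $\varepsilon>0$, both agents have infinitely many deductibles in every Pareto optimal allocation.*

*For each such $\varepsilon$ there are radii $R_1,R_2$ for which the same holds under the law-invariant coherent risk measures*
$$\hat H_i(Y)=\sup\Big\{\int_0^1A_p(Y)\nu(p)\,dp:\ \nu\text{ a probability density},\ \int_0^1\nu\ln\frac\nu{m_i}\le R_i\Big\}.$$

*Proof.* Here $\sigma=1$, $w_1=(1-\varepsilon/p)/2$ and $w_2=(1+\varepsilon/p)/2$. So $(\varepsilon,1)$ is regular. By Lemma 6, with $m_i^0=1$, the interval $[1/3,2/3]$ is tied for small $\varepsilon$. Let $p_*$ be the left endpoint of its maximal tied extension. Since $w=u\ge0$ on tied intervals, $p_*\ge\varepsilon$.

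Suppose $p_*=\varepsilon$. Then $z,z',D,D'$ vanish at $\varepsilon$, and $z''=w_1-u_1<0$ on $(0,\varepsilon)$. Hence $z<0$ and $D''>0$ there. This gives $D(0+)>0$, whereas $Q_1(0+)=Q_2(0+)=0$. So $p_*>\varepsilon$, and Lemma 3 proves the first assertion. The proof of that lemma also shows that both $\{D>0\}$ and $\{D<0\}$ accumulate at $p_*$.

Let $\mathbf Y^*$ be this optimum, with its densities $\nu_i$ and distortions $G_i$. Put $R_i=\int\nu_i\ln(\nu_i/m_i)$. Then $\hat H_i\ge H_{G_i}$, and by (2) equality holds at $Y_i^*$. By (7) and comonotone improvement, $\mathbf Y^*$ minimizes $\sum_iH_{G_i}(Y_i)$. It therefore minimizes $\sum_i\hat H_i(Y_i)$, and every other minimizer of this sum also minimizes $\sum_iH_{G_i}(Y_i)$.

Since $\nu_i>0$, the argument in Lemma 1 shows that such a minimizer is comonotone. It must give the layers in $\{D<0\}$ to agent 1 and those in $\{D>0\}$ to agent 2. Both agents therefore have infinitely many deductibles. ∎

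## 6. Summary and Conclusions

The layerwise rule of Ludkovski and Young extends to the risk measures (1), but it need not produce a finite contract. Under a common weight, a small difference in normalized costs, or a slightly binding AVaR constraint, gives every agent infinitely many deductibles. Under the tail assumptions of Theorem 2, any difference in normalized costs does so. An extension of their theorem to all law-invariant convex, or even coherent, risk measures must therefore admit infinite ladders.

The obstruction concerns exact optimality. In the two-agent setting of Corollary 1, finite contracts approach the optimal value at a fast geometric rate.

We have not determined the order in which three or more agents take the tranches, or whether $\beta=0$ can occur in Theorem 2. We also make no claim about the exponential-distortion measure itself. There the exponential acts on the quantile and not on its tail average, so the optimality conditions have a different form.
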